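\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}

\title[Minimal penalties for nonlinear inverse problems]{On minimal penalties for nonlinear inverse problems under range invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small the penalty can be in least squares model selection for a nonlinear inverse problem. We work in a Gaussian sequence model with ill-posedness of degree $p$ and models spanned by singular vectors, and take the worst case over operators satisfying a range invariance condition with constant $c<1$. For the contrast in the solution space, the critical additional charge per parameter is exactly $\Lambda=-\log(1-c^2)$ times the largest noise variance. For ordered selection in the observation space, the critical constant lies between $1+\Lambda-0.057$ and $1+\Lambda$. Larger constants give oracle inequalities, and smaller ones can give inconsistency. For prediction by selection among all subsets of $N$ coefficients, the classical threshold $2\log N$ becomes $2(p+1)\log N$, however small $c>0$ is.
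\end{abstract}

\maketitle

\section{Introduction}

To solve an ill-posed equation from noisy data, one has to decide how many parameters the data can support. Penalized least squares does this by charging each model for the noise it is able to fit. For a linear operator and white noise the charge depends only on the dimension. A nonlinear operator bends the models, and a bent model may fit more noise than a flat one.

We consider the recovery of $x_0$ from $n$ observations of $F(x_0)$ with noise variance $\sigma^2$, where the known operator $F$ satisfies the range invariance condition
\begin{equation}\label{AF}
F(x)-F(x')=TR(x,x')(x-x'),\qquad \|I-R(x,x')\|\le c<1,
\end{equation}
for a fixed linear operator $T$. Conditions of this kind come from deterministic regularization, see Kaltenbacher \cite{K00,K24}. Rates for nonlinear problems with random noise were obtained under other conditions in \cite{BHM04,BHM09}. Loubes and Lude\~na \cite{LL} introduced model selection under \eqref{AF}. For nested models they use a penalty $\kappa\sigma^2d/n$ for dimension $d$, with any $\kappa>2$. For non nested models they move the contrast to the solution space, and their penalty involves entrywise bounds on $R$.

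When $F$ is linear, the smallest usable penalties are known from the work of Birg\'e and Massart \cite{BM}. The threshold is $\kappa=1$ for nested models, and Baraud \cite{B} showed that $\kappa>1$ remains sufficient for prediction under moment assumptions on the noise. For all subsets of $N$ variables it is $2\log N$, the risk inflation of Foster and George \cite{FG}. We refer to Arlot \cite{A} for a survey and to \cite{MR} for a recent extension. The sharp results for regression that we know of concern linear models or linear smoothers.

Less is known for nonlinear models. The general theorems of \cite{BBM,Ma} give sufficient penalties through entropies or local Gaussian widths, with numerical factors that are not claimed to be optimal. Hansen and Sokol \cite{HS} describe how nonconvexity changes the degrees of freedom of least squares, and Janson, Fithian and Hastie \cite{JFH} show that these can be arbitrarily large.

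Our goal is to find the minimal penalties over the class \eqref{AF}. The noise is Gaussian, the singular values of $T$ are of order $j^{-p}$, and the models are spanned by singular vectors. Put
\[
\Lambda=\log\frac1{1-c^2}.
\]
\begin{itemize}
\item For ordered selection with the full least squares residual, every $\kappa>1+\Lambda$ gives an oracle inequality for $\|\hat x-x_0\|^2$. For every $\kappa<1+\Lambda-\Delta$ there are $T$ and $F$ for which the estimator is inconsistent. Here $\Delta<0.057$ is explicit and tends to zero both as $c\to0$ and as $c\to1$. Thus for $c\le1/2$ the constant $2$ can be lowered to $1.29$, at $c=1/2$ it cannot be lowered to $1.26$, and for $c\ge0.81$ it has to be raised. If the Gaussian noise on the coefficients is replaced by i.i.d. noise of finite variance that is not sub-Gaussian, no $\kappa$ works for the whole class.
\item For selection among all subsets of $N$ coefficients in the observation space, the threshold for an oracle inequality in prediction is $2(p+1)\log N$ to first order, for every $c\in(0,1)$.
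\item For the solution space contrast of \cite{LL} and collections of polynomial complexity, a multiple of the largest noise variance must be added to the usual penalty for each parameter. The critical multiple is exactly $\Lambda$, for every $c\in(0,1)$.
\end{itemize}
We do not close the gap $\Delta$ in the first result. The lower bounds concern these penalized estimators, not all procedures. Each uses a fixed $C^1$ operator and a subsequence of sample sizes.

The proofs start from the fact that \eqref{AF} turns each model into a Lipschitz graph. We bound the noise fitted by such a graph with a weighted form of Mourtada's comparison theorem for the Wills functional \cite{Mo}. We then construct graphs that attain or nearly attain this bound. On these graphs the least squares criterion is the Hamiltonian of a spherical spin glass, whose maximum is given by a formula of Chen and Sen \cite{CS}.

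Section \ref{s2} contains the assumptions and the geometric statements. Section \ref{s3} treats the observation space and Section \ref{s4} the solution space. The Gaussian estimates are proved in Section \ref{s5}.

\section{Presentation of the problem}\label{s2}

\subsection{General assumptions}
Let $X=\ell^2$ with basis $(e_j)$, and let $B_\rho$ be its closed ball of radius $\rho\in(0,\infty]$. We take the initial guess as origin and assume $F(0)=0$. We observe
\begin{equation}\label{model}
y_j=F(x_0)_j+\epsilon\xi_j,\qquad 1\le j\le n,\qquad \epsilon^2=\sigma^2/n,
\end{equation}
and write $\|z\|_n^2=\sum_{j\le n}z_j^2$. Euclidean norms in finite dimension are also written $|\cdot|$. Unless stated otherwise, the following assumptions are in force.
\begin{description}
\item[AN noise] The $\xi_j$ are independent standard Gaussian variables.
\item[IP ill-posedness] $Te_j=b_je_j$, where $(b_j)$ is nonincreasing and $C_b^{-1}j^{-p}\le b_j\le C_bj^{-p}$ for some $p>0$ and $C_b\ge1$.
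\item[AF nonlinearity] Condition \eqref{AF} holds on $B_\rho$, with $0<c<1$.
\item[IG initial guess] $\|x_0\|\le\frac12\rho\sqrt{1-c^2}$.
\end{description}
Assumption {\bf AF} is equivalent to
\[
F=TG,\qquad G=I+h,\qquad h(0)=0,\qquad h\text{ is $c$-Lipschitz}.
\]
One direction follows from the injectivity of $T$. For the other, take $R(x,x')-I$ of rank one.

We shall use the constants
\begin{equation}\label{const}
q=c^2,\qquad \lambda^2=\frac q{1-q},\qquad \Lambda=\log(1+\lambda^2),\qquad
\Delta=\min\Big\{\delta\big(\min(q,\tfrac12)\big),\frac{2\Lambda^2}{\lambda^4}\Big\},
\end{equation}
where $\delta(s)=s+s^2+\log(1-s)$. On $[0,\frac12]$ we have $0\le\delta'(s)=s(1-2s)/(1-s)\le s$. Hence $\delta(s)\le s^2/2$ there, and
\[
0<\Delta\le\min\{q^2/2,\ \tfrac34-\log2\}<0.057 .
\]

\subsection{Approximating subspaces and their images}
For a finite set of indices $m$, let $X_m$ be the span of the $e_j$, $j\in m$, let $\Pi_m$ be the projection onto $X_m$, and put $\beta_m=\|(I-\Pi_m)x_0\|$. An integer $m$ stands for $\{1,\dots,m\}$.

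Let $x,x'\in X_m\cap B_\rho$ and $z=G(x)-G(x')$. From $\|z-(x-x')\|^2\le q\|x-x'\|^2$ we get
\begin{equation}\label{cone}
\|(I-\Pi_m)z\|^2\le\max_{t\ge0}\big\{qt^2-(t-\|\Pi_mz\|)^2\big\}=\lambda^2\|\Pi_mz\|^2 .
\end{equation}
Accordingly, call a nonempty set $\cC\subset\R^k\times\R^{k'}$ a \emph{$\lambda$-graph} if $|w-w'|\le\lambda|v-v'|$ for all $(v,w),(v',w')\in\cC$. Translations and dilations preserve this property. The amount of a noise vector $\zeta$ fitted by $\cC$ is
\[
S_\cC(\zeta)=\sup_{z\in\cC}\big(2\langle\zeta,z\rangle-|z|^2\big)=|\zeta|^2-\mathrm{dist}(\zeta,\cC)^2 .
\]
The next proposition is proved in Section \ref{s5}. It applies to any $\lambda>0$, the other constants being determined by \eqref{const}.

\begin{pro}\label{core}
\begin{itemize}
\item[(i)] Let $\cC\subset\R^k\times\R^{k'}$ be a $\lambda$-graph, let $g\in\R^k$, and let $\xi$ be a centered Gaussian vector in $\R^{k'}$ with covariance at most $\tau^2I$. Then
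\[
\E\exp\frac{S_\cC(g,\xi)-|g|^2}{2\tau^2}\le(1+\lambda^2)^{k/2}.
\]
\item[(ii)] For every $\kappa<\Lambda$ there are $k,k'\ge1$, $\lambda'<\lambda$ and a finite $\lambda'$-graph $\cC$ containing $0$ such that $\E S_\cC(0,\xi)>\kappa k$ when $\xi$ is standard Gaussian.
\item[(iii)] For every $\kappa<1+\Lambda-\Delta$ there is such a graph with $\E S_\cC(g,\xi)>\kappa k$ when $(g,\xi)$ is standard Gaussian.
\end{itemize}
\end{pro}

We now explain how to pass from graphs to operators. Call $F$ \emph{admissible} if it satisfies \eqref{AF} on all of $X$, is continuously Fr\'echet differentiable, and has $F(0)=0$ and $F'(0)=T$. A \emph{cell} is a finite set of indices, divided into inputs and outputs, together with a smooth $c$-Lipschitz map from the input coordinates to all the coordinates of the cell, vanishing near $0$. Given disjoint cells, let $h$ be the sum of their maps.

\begin{lem}\label{cells}
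\begin{itemize}
\item[(i)] For any family of disjoint cells, $F=T(I+h)$ is admissible.
\item[(ii)] A map from a finite subset of a Euclidean space to another Euclidean space, with Lipschitz constant less than $c$, has a smooth $c$-Lipschitz extension that is constant near each point of the subset.
\item[(iii)] Let $\cC\subset\R^k\times\R^{k'}$ be a finite $\lambda'$-graph containing $0$, with $\lambda'<\lambda$, and let $\alpha>0$. There is a cell with $k$ inputs and $k'$ outputs on which $G$ sends $(\alpha(1+\lambda'^2)v,0)$ to $\alpha(v,w)$ for each $(v,w)\in\cC$. We say that this cell realizes $\alpha\cC$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By disjointness $h$ is $c$-Lipschitz. Only finitely many cells meet $\{1,\dots,j\}$, and any finite family of the other cells contributes at most $cb_j$ to the norm of the derivative of $Th$. So the derivatives of the partial sums converge uniformly. They all vanish at $0$.

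(ii) Extend the map by constants to balls around the points, small enough to keep it $c$-Lipschitz. Apply Kirszbraun's theorem, and convolve with a smooth probability density of still smaller support.

(iii) Put $q'=\lambda'^2/(1+\lambda'^2)<q$. At $x=\alpha v/(1-q')$ prescribe $h(x)=(-q'x,\alpha w)$. The squared Lipschitz constant is at most $q'^2+\lambda'^2(1-q')^2=q'$, and (ii) applies.
\end{proof}

\subsection{Comments on the assumptions}
The model of \cite{LL} is a regression on a fixed design. With Gaussian errors it takes the form \eqref{model} in the singular bases of $T$, viewed as an operator into $\R^n$ with the empirical norm. These bases may depend on $n$. This does not affect our upper bounds, which are nonasymptotic and use only $b_1,\dots,b_n$. General approximating subspaces, which \cite{LL} allows, are not treated here.

The ordered criterion printed in \cite{LL} projects the residual on a space of the same dimension as the model. When the constraint $x\in B_\rho$ is inactive, this residual can be made zero in every model, by the fixed point argument in the proof of Theorem \ref{ordup}. We therefore use the full residual, which gives penalized maximum likelihood.

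All the criteria below attain their minimum, since $\|\Pi_mG(x)\|\ge(1-c)\|x\|$ on $X_m\cap B_\rho$. The results hold for any measurable choice of minimizer.

\section{Complexity regularization in the observation space}\label{s3}

In this section $(\hat m,\hat x)$ minimizes
\[
\|y-F(x)\|_n^2+\pen(m),\qquad x\in X_m\cap B_\rho,
\]
over a given collection of models. For the lower bounds we take $x_0=0$. The estimator then maximizes $\Gamma(x)-\pen(m)$, where
\[
\Gamma(x)=\sum_{j\le n}\big(2\epsilon\xi_jF(x)_j-F(x)_j^2\big).
\]

\subsection{Ordered selection}
The models are $m=1,\dots,n$, and $\pen(m)=\kappa\epsilon^2m$ with $\kappa>0$.

\begin{thm}\label{ordup}
Let $\kappa>1+\Lambda$. There is $C=C(\kappa,c,p,C_b)$ such that, for all $n$ and $u>0$, with probability at least $1-Ce^{-u}$,
\[
\|\hat x-x_0\|^2\le C\min_{1\le m\le n}\Big(\beta_m^2+\frac{\epsilon^2m}{b_m^2}\Big)+C\epsilon^2u^{2p+1}.
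\]
In particular $\hat x$ is consistent.
\end{thm}

\begin{thm}\label{ordlow}
Fix $p$, $c$, $\rho$ and $\sigma$. Suppose that either
\begin{itemize}
\item[(a)] {\bf AN} holds and $0<\kappa<1+\Lambda-\Delta$, or
\item[(b)] the $\xi_j$ are i.i.d., centered, of variance one and not sub-Gaussian, and $\kappa>0$ is arbitrary.
\end{itemize}
Then there are $T$ satisfying {\bf IP}, an admissible $F$, a number $\rho_0>0$ and a sequence $n_l\to\infty$ along which, for $x_0=0$,
\[
P(\|\hat x-x_0\|\ge\rho_0)\longrightarrow1 .
\]
\end{thm}

\begin{rem}
Under Gaussian noise the critical constant is therefore $1+c^2+O(c^4)$ as $c\to0$, and $1+\Lambda+o(1)$ as $c\to1$. Case (b) includes Laplace noise, which satisfies the moment condition of \cite{LL}. The singular values in Theorem \ref{ordlow} are constant on geometrically growing blocks, and $C_b$ depends on $\kappa$, $c$, $p$ and the noise law.
\end{rem}

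\begin{proof}[Proof of Theorem \ref{ordup}]
The passage from prediction to estimation follows the plan of \cite{LL}, with a projected solution as in \cite{K00}.
\begin{itemize}
\item \emph{Approximation.} Extend $h$ to $X$ by composing it with the metric projection onto $B_\rho$. The map $x\mapsto\Pi_m(G(x_0)-h(x))$ is a contraction of $X_m$. Its fixed point $\tilde x$ satisfies $\Pi_mG(\tilde x)=\Pi_mG(x_0)$, whence $\|\tilde x-x_0\|^2\le q\|\tilde x-x_0\|^2+\beta_m^2$. By {\bf IG} we have $\tilde x\in B_\rho$, and
\[
\|F(\tilde x)-F(x_0)\|_n\le2b_m\beta_m/\sqrt{1-q}.
\]

\item \emph{Prediction and dimension.} By \eqref{cone} and the monotonicity of $(b_j)$, the set $\Pi_nF(X_m\cap B_\rho)$ is a $\lambda$-graph over the first $m$ coordinates. Choose $s,\theta\in(0,1)$ with $\theta^2\kappa\ge(1-s)^{-1}+\Lambda+2s$, and apply Lemma \ref{oracle} with $\tau=\epsilon$ and $L_m=s^2m$. For any fixed $m$, with probability at least $1-Ce^{-u}$,
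\begin{equation}\label{pred}
\|F(\hat x)-F(x_0)\|_n^2+\epsilon^2\hat m\le C\big(b_m^2\beta_m^2+\epsilon^2(m+u)\big).
\end{equation}

\item \emph{Error bound.} If $x\in X_i\cap B_\rho$ with $i\le n$, split $x-x_0$ along $X_i$ and use {\bf AF} to obtain
\begin{equation}\label{stab}
(1-c)\|x-x_0\|\le\|\Pi_i(G(x)-G(x_0))\|+\beta_i\le b_i^{-1}\|F(x)-F(x_0)\|_n+\beta_i .
\end{equation}
Suppose that $b_m^2\beta_m^2\le\epsilon^2m$ for some $m\le n$, and take the least such $m$. By \eqref{pred}, $i=\max(m,\hat m)$ is at most $C(m+u)$, and \eqref{stab} gives $\|\hat x-x_0\|^2\le C\epsilon^2(m+u)^{2p+1}$. It remains to see that $\epsilon^2m^{2p+1}\le C(\beta_j^2+\epsilon^2j/b_j^2)$ for every $j$. For $j\ge m$ this follows from {\bf IP}. For $j<m$ use $\beta_j^2\ge\beta_{m-1}^2>\epsilon^2(m-1)/b_{m-1}^2$.

If there is no such $m$, then $\epsilon^2n^{2p+1}\le C\beta_n^2$. Taking $m=i=n$ gives
\[
\|\hat x-x_0\|^2\le C(\beta_n^2+\epsilon^2n^{2p}u)\le C'(\beta_n^2+\epsilon^2u^{2p+1}).\qedhere
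\]
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{ordlow}]
By Proposition \ref{core}(iii) in case (a), and Lemma \ref{heavy} in case (b), there are $\eta>0$, $\lambda'<\lambda$ and a finite $\lambda'$-graph $\cC\subset\R^k\times\R^{k'}$ containing $0$ such that
\[
\E S_\cC(\xi_1,\dots,\xi_{k+k'})\ge(\kappa+3\eta)k .
\]
\begin{itemize}
\item \emph{The operator.} Choose an integer $K\ge2$ with $\kappa(k+k')\le\eta k(K-1)$. Cut the indices into consecutive blocks of lengths $(k+k')K^l$, $l\ge1$, and put $b_j=K^{-lp}$ on block $l$. Every index $j$ of this block satisfies $K^{l-1}\le j\le2(k+k')K^l$, so {\bf IP} holds. For a large constant $A$ put
\[
n_l=\lceil AK^{l(2p+1)}\rceil,\qquad\alpha_l=\sigma n_l^{-1/2}K^{lp}.
\]
Divide block $l$ into $K^l$ cells realizing $\alpha_l\cC$, with all the inputs placed before all the outputs. Lemma \ref{cells} gives an admissible $F$.

\item \emph{A large model fits too much noise.} Let $n=n_l$ and $J=K^l$. For large $l$ the whole of block $l$ is observed. In each of its cells choose the point $(v,w)$ attaining $S_\cC$ for the noise of that cell, and give $\bar x$ the inputs $\alpha_l(1+\lambda'^2)v$. Set the other coordinates of $\bar x$ to zero. Then $F(\bar x)=\epsilon(v,w)$ on the cell. Moreover $\|\bar x\|^2\le C\alpha_l^2J\le C\sigma^2/A$ with $C$ independent of $A$, so $\bar x\in B_\rho$ if $A$ is large.

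We have $\bar x\in X_{\bar m}$ with $\bar m\le kJ+(k+k')J/(K-1)$, so $\kappa\bar m\le(\kappa+\eta)kJ$. By the law of large numbers, $\Gamma(\bar x)\ge(\kappa+2\eta)kJ\epsilon^2$ with probability tending to one. On this event
\begin{equation}\label{gain}
\Gamma(\hat x)-\kappa\epsilon^2\hat m\ge\eta kJ\epsilon^2 .
\end{equation}

\item \emph{The estimator stays away from zero.} The support of $F(\hat x)$ lies in the first $C_1\hat m$ indices, where $C_1=2(k+k')K$. Put $j_0=\lfloor\eta kJ/4\rfloor$. By the strong law, with probability tending to one, $\sum_{j\le i}\xi_j^2\le2i$ for all $i\ge j_0$. Bound each term of $\Gamma$ with $j\le j_0$ by $\epsilon^2\xi_j^2$, and use the Cauchy--Schwarz inequality for the others. Since $\|G(\hat x)\|\le2\|\hat x\|$,
\begin{align*}
\Gamma(\hat x)&\le2\epsilon^2j_0+4\epsilon b_{j_0}\|\hat x\|\sqrt{2C_1\hat m}\\
&\le2\epsilon^2j_0+\kappa\epsilon^2\hat m+8C_1\kappa^{-1}b_{j_0}^2\|\hat x\|^2 .
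\end{align*}
With \eqref{gain} this gives $\|\hat x\|^2\ge C^{-1}\epsilon^2J^{2p+1}$, and $\epsilon^2J^{2p+1}\to\sigma^2/A$.\qedhere
\end{itemize}
\end{proof}

\subsection{Non ordered selection}
The models are now all the subsets of $\{1,\dots,N\}$, including the empty one, where $N\le n$. The penalty is
\[
\pen(m)=\kappa\epsilon^2|m|\log N .
\]
For linear $F$, any $\kappa>2$ gives an oracle inequality for prediction when $N$ is large \cite{BM}. It is noted in \cite{LL} that non ordered selection in the observation space would require control of both the dimension and the smallest singular value of a model. The next theorem measures this effect in prediction.

\begin{thm}\label{subsets}
\begin{itemize}
\item[(i)] Let $\kappa>2(p+1)$. There are $C$ and $N_*$, depending on $\kappa,c,p,C_b$, such that for $N\ge N_*$ and $u>0$, with probability at least $1-4e^{-u}$,
\[
\|F(\hat x)-F(x_0)\|_n^2\le C\min_m\min_{x\in X_m\cap B_\rho}\big(\|F(x)-F(x_0)\|_n^2+\pen(m)\big)+C\epsilon^2u .
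\]
\item[(ii)] Let $0<\kappa<2(p+1)$. For every $c\in(0,1)$ and every $T$ satisfying {\bf IP}, there are $\eta>0$, an admissible $F$ and a sequence of pairs $(N,n)$ with $N\to\infty$ along which, for $x_0=0$,
\[
P\big(\|F(\hat x)\|_n^2\ge\epsilon^2N^\eta\big)\longrightarrow1 .
\]
\end{itemize}
\end{thm}

\begin{rem}
At $x_0=0$ the minimum in (i) is zero, so in (ii) the inequality fails by a power of $N$. The reason is that a coefficient of index near $N$ can move by almost $\epsilon N^p$ without being seen directly. Through $h$ it meanwhile traces a long curve in the well observed coordinates. The role of the length of such a curve goes back to Hotelling \cite{H}.
\end{rem}

\begin{proof}
(i) By \eqref{cone}, $\Pi_nF(X_m\cap B_\rho)$ is a $\lambda_m$-graph over the coordinates in $m$, with $\lambda_m=\lambda C_b^2N^p$. Take $L_m=|m|\log N$, so that $\sum_me^{-L_m}=(1+1/N)^N\le e$. Lemma \ref{oracle} applies if
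\[
\theta^2\kappa\log N\ge(1-s)^{-1}+\log(1+\lambda^2C_b^4N^{2p})+2s^{-1}\log N .
\]
This holds for $s$ and $\theta$ close to one and $N$ large.

(ii) Take an integer $\nu$ so large that $\eta=(p+1)/(\nu+3p+5)$ satisfies $2\nu\eta>\kappa$, $3\eta<1$ and $(3p+2)\eta<p$. Let $N_0=0$, and choose each $N_l$ large enough for what follows. At stage $l$ write $N=N_l$, $n=\lceil N^{2p+1}\rceil$ and $Q=\lfloor N^\eta\rfloor\ge N_{l-1}$.

We use $Q^2$ disjoint cells. Each has $\lfloor N/(2Q^2)\rfloor$ inputs in $(N/2,N]$, and $\nu$ groups of $Q$ outputs in $(N_{l-1},(\nu+1)Q^3]$. A codeword is a vector on the outputs of a cell with one entry $\sqrt{2\log Q}$ in each group and zeros elsewhere. There are $Q^\nu$ codewords. The points
\[
i\,\epsilon Q^{3p+1}e_j,\qquad j\text{ an input of the cell},\quad i=1,\dots,\lfloor N^pQ^{-3p-2}\rfloor,
\]
are at distance at least $\epsilon Q^{3p+1}$ from each other and from $0$. Their number is asymptotic to $N^{p+1}/(2Q^{3p+4})\ge Q^{\nu+1}/2$. Assign a different point $x_w$ to each codeword $w$, and prescribe $h(x_w)=\epsilon T^{-1}w$ and $h(0)=0$. Since $\|T^{-1}w\|\le CQ^{3p}\sqrt{\log Q}$, the Lipschitz constant is less than $c$ for large $N$. Lemma \ref{cells} turns the cells of all the stages into an admissible $F$.

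With probability tending to one, $\max_{j\le N}\xi_j^2\le3\log N$. We work on this event. In each cell of stage $l$ choose the codeword that marks the largest $\xi_j$ of each group, and let $\bar x$ be the sum of the corresponding points. It has $Q^2$ nonzero coordinates, and $\|\bar x\|\le\epsilon N^p\to0$.

The maximum of $Q$ standard Gaussian variables has mean $(1+o(1))\sqrt{2\log Q}$ and variance at most one. Hence the outputs contribute $(2\nu+o_P(1))\epsilon^2Q^2\log Q$ to $\Gamma(\bar x)$. The inputs contribute $O(\epsilon^2Q\sqrt{\log N})$, because $|b_j\bar x_j|\le C\epsilon/Q$. As $2\nu\eta>\kappa$, with probability tending to one,
\[
\Gamma(\hat x)-\pen(\hat m)\ge C^{-1}\epsilon^2Q^2\log N .
\]
On the other hand, $F(\hat x)$ is supported in $\hat m\cup\{1,\dots,(\nu+1)Q^3\}$. Writing $f=\|F(\hat x)\|_n$, we have
\begin{align*}
\Gamma(\hat x)&\le2\epsilon f\sqrt{3\log N}\,\big(\sqrt{|\hat m|}+\sqrt{(\nu+1)Q^3}\big)\\
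&\le\pen(\hat m)+3f^2/\kappa+C\epsilon fQ^{3/2}\sqrt{\log N}.
\end{align*}
The two bounds give $f^2\ge C^{-1}\epsilon^2Q\log N$, which exceeds $\epsilon^2N^\eta$ for large $N$.
\end{proof}

\section{Complexity regularization in the solution space}\label{s4}

Fix $N\le n$. As in \cite[Section 3.2]{LL}, the residual is now multiplied by the inverse of $T$ on $X_N$. Thus $(\hat m,\hat x)$ minimizes
\[
\sum_{j\le N}b_j^{-2}\big(y_j-F(x)_j\big)^2+\pen(m),\qquad x\in X_m\cap B_\rho,
\]
over a collection $\mathcal M$ of subsets of $\{1,\dots,N\}$. The transformed noise has coordinates $\zeta_j=\epsilon\xi_j/b_j$, $j\le N$. We put
\[
t_m=\epsilon^2\sum_{j\in m}b_j^{-2},\qquad\tau^2=\epsilon^2b_N^{-2},\qquad\pen(m)=r\,t_m+\kappa\tau^2|m| .
\]
The first term of the penalty is the usual one for $F=T$. Unlike the penalty of \cite{LL}, this one is to be calibrated from $c$ alone, with no other information on $R$.

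\begin{thm}\label{sol}
\begin{itemize}
\item[(i)] Let $r>1$ and $\kappa>\Lambda$. Suppose that $\mathcal M$ has at most $(d+1)^D$ members of each cardinality $d$. There is $C=C(r,\kappa,c,D)$ such that for $u>0$, with probability at least $1-Ce^{-u}$,
\[
\|\hat x-x_0\|^2\le C\min_{m\in\mathcal M}\big(\beta_m^2+\pen(m)\big)+C\tau^2u .
\]
\item[(ii)] Let $r\ge0$ and $0\le\kappa<\Lambda$, and take the nested models $m=1,\dots,N$. For every $T$ satisfying {\bf IP}, there are an admissible $F$, a number $\rho_0>0$ and a sequence of pairs $(N,n)$ with $n\asymp N^{2p+1}\to\infty$ along which, for $x_0=0$,
\[
P(\|\hat x-x_0\|\ge\rho_0)\longrightarrow1 .
\]
\end{itemize}
\end{thm}

\begin{rem}
In the regime of (ii) we have $\tau\to0$, so (i) gives consistency. For $r>1$, the value $\Lambda$ is therefore the exact threshold for consistency over the class. A count based on linearization gives a smaller value. Indeed, by \eqref{cone} a unit vector tangent to $G(X_m)$ has a component of squared length at most $c^2$ outside $m$. A tangent space thus fits at most $t_m+c^2\tau^2|m|$ of the noise on average, and $c^2<\Lambda$.
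\end{rem}

\begin{proof}
(i) The transformed data are $\Pi_NG(x_0)+\zeta$, and the sets $\Pi_NG(X_m\cap B_\rho)$ are $\lambda$-graphs by \eqref{cone}. Choose $s,\theta\in(0,1)$ with $\theta^2r\ge(1-s)^{-1}$ and $\theta^2\kappa\ge\Lambda+2s$, and put $L_m=s^2|m|$. Apply Lemma \ref{oracle} with the minimizing $m$ and $z=\Pi_NG(\Pi_mx_0)$, which is within $2\beta_m$ of $\Pi_NG(x_0)$. Conclude by the first inequality of \eqref{stab} with $i=N$, since $\beta_N\le\beta_m$.

(ii) Proposition \ref{core}(ii) gives $\eta>0$ and a finite graph $\cC$ with $\E S_\cC(0,\xi)\ge(\kappa+4\eta)k$. Let $W$ be the maximum of $|w|$ on $\cC$, and choose $\vartheta\in(0,\frac12)$ with
\[
rC_b^4\vartheta^{2p}<\eta,\qquad2W\sqrt{k'}\,\big(1-(1-\vartheta)^{2p}\big)\le\eta k .
\]
Infinitely many $N$ satisfy $b_N\ge(1-\vartheta)^{2p}b_{\lceil(1-\vartheta)N\rceil}$. Otherwise, iterating the reverse inequality would give $b_N=O(N^{-2p})$, contrary to {\bf IP}. Choose among them a rapidly increasing sequence with $N_{l-1}=o(N_l)$, and put $N_0=0$.

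At stage $l$ let $N=N_l$ and $n=\lceil AN^{2p+1}\rceil$, with $A\ge1$ large. Then $N\tau^2$ lies between two constant multiples of $\sigma^2/A$. Form $J=\lfloor\vartheta N/(k+k')\rfloor$ cells realizing $\tau\cC$. Their inputs are the $kJ$ indices following $N_{l-1}$, and their outputs are the last $k'J$ indices up to $N$. Lemma \ref{cells} gives an admissible $F$.

For $x_0=0$ the estimator maximizes $\Gamma(x)-\pen(m)$, where now
\[
\Gamma(x)=2\langle\zeta,\Pi_NG(x)\rangle-\|\Pi_NG(x)\|^2 .
\]
In each cell of stage $l$ choose $(v,w)$ attaining $S_\cC(0,\xi_{\rm out})$, where $\xi_{\rm out}$ collects the $\xi_j$ on its outputs. Give $\bar x$ the inputs $\tau(1+\lambda'^2)v$, and zeros elsewhere. Then $\|\bar x\|^2\le CN\tau^2\le\rho^2$ for large $A$.

The noise on the inputs is centered and independent of $(v,w)$. On the outputs, $\zeta_j=\tau(b_N/b_j)\xi_j$ with $(1-\vartheta)^{2p}\le b_N/b_j\le1$. So the contributions of the cells to $\Gamma(\bar x)/\tau^2$ have means at least $(\kappa+3\eta)k$. They are independent with bounded variances, whence $\Gamma(\bar x)\ge(\kappa+2\eta)kJ\tau^2$ with probability tending to one.

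We have $\bar x\in X_{\bar m}$, where $\bar m=N_{l-1}+kJ=(1+o(1))kJ$. For large $l$ this is at most $\vartheta N$, and
\[
\pen(\bar m)\le(rC_b^4\vartheta^{2p}+\kappa)\tau^2\bar m\le(\kappa+\eta)kJ\tau^2 .
\]
Therefore, with probability tending to one,
\[
\eta kJ\tau^2\le\Gamma(\hat x)\le4|\zeta|\,\|\hat x\|\le4\sqrt{2N}\,\tau\|\hat x\| .
\]
This gives $\|\hat x\|^2\ge C^{-1}N\tau^2$, which is bounded away from zero.
\end{proof}

\section{Appendix}\label{s5}

\subsection{Upper bounds}
The comparison below is that of \cite[Theorem 4.1]{Mo}, with an additive weight attached to each point. We prove it by Gaussian interpolation.

\begin{proof}[Proof of Proposition \ref{core}(i)]
By translation and dilation we may assume $g=0$ and $\tau=1$. We can write $\xi$ as a symmetric contraction applied to a standard Gaussian vector. Applying this contraction to each $w$ instead preserves the graph property and does not increase $|w|$. So we may assume that $\xi$ is standard. By monotone convergence we may also assume that $\cC=\{(v_i,w_i)\}$ is finite.

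Let $\xi'$ be an independent standard Gaussian vector in $\R^k$, and for $0\le t\le1$ put
\[
Y_i(t)=\sqrt t\,\langle\xi,w_i\rangle+\lambda\sqrt{1-t}\,\langle\xi',v_i\rangle-\frac t2|w_i|^2-\frac{1+(1-t)\lambda^2}2|v_i|^2 .
\]
For $\beta\ge1$ let $\Phi(y)=(\sum_ie^{\beta y_i})^{1/\beta}$. Then $\sum_j\partial_{ij}\Phi=\partial_i\Phi$, and $\partial_{ij}\Phi\le0$ for $i\ne j$. With $M_{ij}=\langle w_i,w_j\rangle-\lambda^2\langle v_i,v_j\rangle$, Gaussian integration by parts gives
\begin{align*}
\frac d{dt}\E\Phi(Y(t))&=\frac12\sum_{i,j}M_{ij}\E\partial_{ij}\Phi-\frac12\sum_iM_{ii}\E\partial_i\Phi\\
&=\frac14\sum_{i\ne j}\big(\lambda^2|v_i-v_j|^2-|w_i-w_j|^2\big)\E\partial_{ij}\Phi\le0 .
\end{align*}
Compare $t=1$ with $t=0$ and let $\beta\to\infty$. We obtain
\begin{align*}
\E e^{S_\cC(0,\xi)/2}&\le\E\exp\sup_{v\in\R^k}\Big(\lambda\langle\xi',v\rangle-\frac{1+\lambda^2}2|v|^2\Big)\\
&=\E\exp\frac{\lambda^2|\xi'|^2}{2(1+\lambda^2)}=(1+\lambda^2)^{k/2}.\qedhere
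\end{align*}
\end{proof}

The usual model selection argument now yields the following lemma.

\begin{lem}\label{oracle}
Let $Z=z_0+\zeta$ be a finite dimensional vector, where the $\zeta_j$ are independent centered Gaussian variables with variances at most $\tau^2$. For each $m$ in a collection of index sets, let $\cC_m$ be a $\lambda_m$-graph over the coordinates in $m$, let $t_m=\sum_{j\in m}\E\zeta_j^2$, and let $L_m\ge0$. Suppose that for some $s,\theta\in(0,1)$ and all $m$,
\[
\theta^2\pen(m)\ge\frac{t_m}{1-s}+\tau^2|m|\log(1+\lambda_m^2)+\frac{2\tau^2L_m}s .
\]
Let $(\hat m,\hat z)$ minimize $|Z-z|^2+\pen(m)$ over $m$ and $z\in\cC_m$. Then for any fixed $m$, $z\in\cC_m$ and $u>0$, with probability at least $1-(1+\sum_{m'}e^{-L_{m'}})e^{-u}$,
\[
(1-\theta)\big(|\hat z-z_0|^2+\pen(\hat m)\big)\le2|z-z_0|^2+\pen(m)+\frac{4\tau^2u}{s\theta}.
\]
\end{lem}

\begin{proof}
Let $S_m=S_{\theta(\cC_m-z_0)}(\zeta)$. Condition on $\Pi_m\zeta$, and apply Proposition \ref{core}(i) and Jensen's inequality. Then integrate, using $-\log(1-x)\le x/(1-s)$ for $0\le x\le s$. This gives
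\[
\log\E\exp\frac{sS_m}{2\tau^2}\le\frac s2\Big(|m|\log(1+\lambda_m^2)+\frac{t_m}{(1-s)\tau^2}\Big).
\]
By Markov's inequality, outside an event of probability at most $e^{-u}\sum_me^{-L_m}$ we have $S_m\le\theta^2\pen(m)+2\tau^2u/s$ for all $m$. In particular
\[
2\langle\zeta,\hat z-z_0\rangle\le\theta|\hat z-z_0|^2+\theta\,\pen(\hat m)+2\tau^2u/(s\theta).
\]
Outside an event of probability at most $e^{-u}$ we also have $-2\langle\zeta,z-z_0\rangle\le|z-z_0|^2+2\tau^2u$. Insert both bounds in
\[
|\hat z-z_0|^2+\pen(\hat m)\le|z-z_0|^2+\pen(m)+2\langle\zeta,\hat z-z\rangle.\qedhere
\]
\end{proof}

\subsection{Graphs that fit much noise}
Let $\chi(t)=\sum_{j\ge0}\gamma_j^2t^j$ be entire and not affine. Let $H_d$ be the centered Gaussian process on $\{\omega\in\R^d:|\omega|^2=d\}$ with covariance $d\,\chi(\langle\omega,\omega'\rangle/d)$. Chen and Sen \cite[Theorem 1]{CS} proved that
\begin{equation}\label{parisi}
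\lim_{d\to\infty}\frac{\E\max H_d}d=\frac12\min_{L,\alpha}\Big(\chi'(1)L-\int_0^1\chi''(t)A(t)\,dt+\int_0^1\frac{dt}{L-A(t)}\Big).
\end{equation}
Here $\alpha$ ranges over the nonnegative, nondecreasing, right continuous functions on $[0,1)$, $A(t)=\int_0^t\alpha$, and $L>A(1)$.

Their statement has a deterministic field $\gamma_1\sum_i\omega_i$ in place of the terms $j=0,1$. The two forms are equivalent. The term $j=0$ adds a centered constant. By rotation invariance, the term $j=1$ is a field of strength $\gamma_1|g|/\sqrt d$ with $g$ standard Gaussian in $\R^d$. Replacing this strength by $\gamma_1$ changes $\E\max H_d$ by $O(\sqrt d)$.

The next lemma is the easy half of a duality for \eqref{parisi} developed by Jagannath and Tobasco \cite{JT}; see also \cite[Theorem 2]{CS}.

\begin{lem}\label{cert}
Let $\bar\chi\in C^2[0,1]$ be convex, with $\bar\chi\ge\chi$ on $[0,1]$, $\bar\chi(1)=\chi(1)$, $\bar\chi'(1)=\chi'(1)$ and $\bar\chi'(0)=0$. Then the limit \eqref{parisi} is at least $\int_0^1\sqrt{\bar\chi''}$.
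\end{lem}

\begin{proof}
Write $A(t)=\int(t-s)_+\,d\alpha(s)$, where $d\alpha$ has mass $\alpha(0)$ at $0$. Fubini's theorem and the conditions at $1$ give $\int(\bar\chi-\chi)''A=\int(\bar\chi-\chi)\,d\alpha\ge0$. Since $\chi'(1)=\int\bar\chi''$, the bracket in \eqref{parisi} is at least
\[
\int_0^1\Big(\bar\chi''\,(L-A)+\frac1{L-A}\Big)\ge2\int_0^1\sqrt{\bar\chi''}.\qedhere
\]
\end{proof}

In the remaining proofs it suffices to find finite $\lambda$-graphs containing $0$. Multiplying every $w$ by a factor slightly below one then lowers the slope and preserves the strict inequality.

\begin{proof}[Proof of Proposition \ref{core}(ii)]
Let $\chi(t)=\sum_{j=2}^M(qt)^j/j$ and $k=d$. For $|\omega|^2=d$ put
\[
v(\omega)=\sqrt q\,\omega,\qquad w(\omega)=\bigoplus_{j=2}^M\sqrt{dq^j/j}\,\big(\omega/\sqrt d\big)^{\otimes j}.
\]
With $t=\langle\omega,\omega'\rangle/d$ we have $\langle w,w'\rangle=d\chi(t)$ and $|v-v'|^2=2dq(1-t)$. Now $1-t^j\le j(1-t)$ on $[-1,1]$, and $\chi(1)\le\chi'(1)\le q^2/(1-q)=q\lambda^2$. Hence $|w-w'|\le\lambda|v-v'|$ and $|w|\le\lambda|v|$. These points and $0$ therefore form a $\lambda$-graph $\cC$. Lemma \ref{cert} with $\bar\chi=\chi$ gives
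\[
\liminf_{d\to\infty}\frac{\E S_\cC(0,\xi)}d\ge2\int_0^1\sqrt{\chi''}-q-\chi(1).
\]
As $M\to\infty$, $\sqrt{\chi''(t)}$ increases to $q/(1-qt)$, whose integral is $\Lambda$, and $\chi(1)\to\Lambda-q$. So the right side tends to $\Lambda$. Fix $M$ and $d$ large, and pass to a finite subset of $\cC$ by monotone convergence.
\end{proof}

For (iii) the graph must work around a random point $g$, so we make it stationary. The resulting landscape, an isotropic Gaussian field in a parabolic well, is familiar in statistical physics \cite{FS}.

\begin{proof}[Proof of Proposition \ref{core}(iii)]
Put $a=\Lambda-q+\Delta$ and $\mu=a/\lambda^2$. Since $\Delta\le q^2/2$, we have $0<a\le\sum_{j\ge2}q^j=q\lambda^2$. Let $k=d+1$. The Gaussian kernel is positive definite, so there is $\psi:\R^k\to\ell^2$ with
\[
\langle\psi(v),\psi(v')\rangle=ad\,\exp\Big(-\frac{|v-v'|^2}{2\mu d}\Big).
\]
This map is $\lambda$-Lipschitz, and $\|\psi(v)\|^2=ad\le\lambda^2qd$. Thus
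\[
\cC=\{0\}\cup\{(v,\psi(v)):|v|^2\ge qd\}
\]
is a $\lambda$-graph in $\R^k\times\ell^2$. We read $\langle\xi,\psi(v)\rangle$ as the continuous Gaussian field with the above covariance. By monotone convergence, $\E S_\cC$ is approached by finite subsets of $\cC$, and these span finite dimensional spaces.

Given $g$, restrict the supremum to $v=g+\sqrt q\,\omega$, where $\omega\perp g$ and $|\omega|^2=d$. For these points $|v|^2\ge qd$ and $2\langle g,v\rangle-|v|^2=|g|^2-qd$. As a function of $\omega$, the field is $H_d$ with $\chi(t)=ae^{-q(1-t)/\mu}$. Hence
\begin{equation}\label{stat}
\E S_\cC(g,\xi)\ge(1-q-a)d+2\,\E\max H_d .
\end{equation}
Take $\bar\chi(t)=\Delta-qt-\log(1-qt)$. It is convex, and
\[
\bar\chi(1)=a=\chi(1),\qquad\bar\chi'(1)=q\lambda^2=\chi'(1),\qquad\bar\chi'(0)=0,\qquad\int_0^1\sqrt{\bar\chi''}=\Lambda .
\]
If $\bar\chi\ge\chi$, then Lemma \ref{cert} and \eqref{stat} give
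\[
\liminf_{d\to\infty}\E S_\cC(g,\xi)/k\ge1-q-a+2\Lambda=1+\Lambda-\Delta,
\]
as required.

To prove $\bar\chi\ge\chi$, it is enough to show that $\bar\chi(t)e^{-qt/\mu}$ is nonincreasing. In the variable $y=1-qt$ this means
\[
f(y):=\Delta+y-1-\log y-\mu\Big(\frac1y-1\Big)\ge0,\qquad1-q\le y\le1 .
\]
We have $f(1-q)=0$ and $f'(y)=(\mu-y(1-y))/y^2$. If $\mu>1/4$, then $f$ is increasing and we are done. Otherwise write $\mu=s(1-s)$ with $0<s\le1/2$. The minimum of $f$ on $[1-q,1]$ is attained at $1-q$ or at $1-s$, and $f(1-s)=\Delta-\delta(s)$. According to \eqref{const} there are three cases.
\begin{itemize}
\item If $\Delta=\delta(1/2)$, then $\delta(s)\le\Delta$ by monotonicity.
\item If $q\le1/2$ and $\Delta=\delta(q)$, then $a=q^2$ and $\mu=q(1-q)$, so $s=q$.
\item If $\Delta=2\Lambda^2/\lambda^4$, use $\Delta\le q$ to get $\mu\le\Lambda/\lambda^2$. Then $\delta(s)\le s^2/2\le2\mu^2\le\Delta$.
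\end{itemize}
In each case $f\ge0$.
\end{proof}

The last lemma deals with heavier tails.

\begin{lem}\label{heavy}
Let the coordinates of $(g,\xi)$ be i.i.d., centered, of variance one and not sub-Gaussian. For all $\lambda,\kappa>0$ there are $k,k'\ge1$, $\lambda'<\lambda$ and a finite $\lambda'$-graph $\cC\subset\R^k\times\R^{k'}$ containing $0$ with $\E S_\cC(g,\xi)>\kappa k$.
\end{lem}

\begin{proof}
For large $k$ put $k'=\lfloor e^{k/8}/2\rfloor$ and $M_k=\E\max_{j\le k'}|\xi_j|$. By the Varshamov--Gilbert bound there are $2k'$ unit vectors $a_{j,\pm}\in\R^k$ at mutual distance at least one. For $t>0$, the points $(2ta_{j,\pm}/\lambda,\pm te_j)$ and $0$ form a $\lambda$-graph. Choose the index and the sign of the $\xi_j$ of largest modulus. This choice is independent of $g$, so
\[
\E S_\cC(g,\xi)\ge2tM_k-t^2(1+4/\lambda^2).
\]
For the best $t$ the right side is $M_k^2/(1+4/\lambda^2)$.

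It remains to show that $M_k^2/k$ is unbounded. If $M_k^2\le Ck$ for all large $k$, then $P(\max_j|\xi_j|>2\sqrt{Ck})\le1/2$ by Markov's inequality. By independence $P(|\xi_1|>2\sqrt{Ck})\le1/k'\le4e^{-k/8}$ for all large $k$, and $\xi_1$ would be sub-Gaussian.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} S. Arlot, Minimal penalties and the slope heuristics: a survey, arXiv:1901.07277.

\bibitem{B} Y. Baraud, Model selection for regression on a fixed design, \emph{Probab. Theory Related Fields} 117 (2000).

\bibitem{BBM} A. Barron, L. Birg\'e and P. Massart, Risk bounds for model selection via penalization, \emph{Probab. Theory Related Fields} 113 (1999).

\bibitem{BHM09} F. Bauer, T. Hohage and A. Munk, Iteratively regularized Gauss--Newton method for nonlinear inverse problems with random noise, \emph{SIAM J. Numer. Anal.} 47 (2009).

\bibitem{BM} L. Birg\'e and P. Massart, Minimal penalties for Gaussian model selection, \emph{Probab. Theory Related Fields} 138 (2007).

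\bibitem{BHM04} N. Bissantz, T. Hohage and A. Munk, Consistency and rates of convergence of nonlinear Tikhonov regularization with random noise, \emph{Inverse Problems} 20 (2004).

\bibitem{CS} W.-K. Chen and A. Sen, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models, \emph{Comm. Math. Phys.} 350 (2017); arXiv:1512.08492.

\bibitem{FG} D. P. Foster and E. I. George, The risk inflation criterion for multiple regression, \emph{Ann. Statist.} 22 (1994).

\bibitem{FS} Y. V. Fyodorov and H.-J. Sommers, Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian, \emph{Nuclear Phys. B} 764 (2007).

\bibitem{HS} N. R. Hansen and A. Sokol, Degrees of freedom for nonlinear least squares estimation, arXiv:1402.2997.

\bibitem{H} H. Hotelling, Tubes and spheres in $n$-spaces, and a class of statistical problems, \emph{Amer. J. Math.} 61 (1939).

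\bibitem{JT} A. Jagannath and I. Tobasco, Low temperature asymptotics of spherical mean field spin glasses, \emph{Comm. Math. Phys.} 352 (2017).

\bibitem{JFH} L. Janson, W. Fithian and T. Hastie, Effective degrees of freedom: a flawed metaphor, \emph{Biometrika} 102 (2015).

\bibitem{K00} B. Kaltenbacher, Regularization by projection with a posteriori discretization level choice for linear and nonlinear ill-posed problems, \emph{Inverse Problems} 16 (2000).

\bibitem{K24} B. Kaltenbacher, Convergence rates under a range invariance condition with application to electrical impedance tomography, arXiv:2403.18704.

\bibitem{LL} J.-M. Loubes and C. Lude\~na, Penalized estimators for nonlinear inverse problems, arXiv preprint (2005); journal version in \emph{ESAIM Probab. Stat.} 14 (2010), 173--191. Our comments refer to the preprint.

\bibitem{Ma} P. Massart, \emph{Concentration Inequalities and Model Selection}, Lecture Notes in Math. 1896, Springer, 2007.

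\bibitem{MR} P. Massart and V. Rivoirard, Concentration inequalities and cut-off phenomena for penalized model selection within a basic Rademacher framework, arXiv:2504.17559.

\bibitem{Mo} J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.

\end{thebibliography}

\end{document}
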